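\documentclass[journal]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\allowdisplaybreaks

\newcommand{\nn}{\nonumber}
\newcommand{\er}[1]{(\ref{#1})}
\newcommand{\half}{{\textstyle\frac{1}{2}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\cV}{\mathscr{V}}
\newcommand{\cW}{\mathscr{W}}
\newcommand{\cY}{\mathscr{Y}}
\newcommand{\cZ}{\mathscr{Z}}
\newcommand{\opS}{\mathcal{S}}
\newcommand{\opL}{\mathcal{L}}
\newcommand{\opT}{\mathcal{T}}
\newcommand{\aut}{\mathfrak{g}}
\newcommand{\tr}{\operatorname{tr}}

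\begin{document}

\title{Riccati structure of finite dimensional invariant spaces for a class of Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Differential Riccati equations (DREs) arise because linear quadratic dynamic programming preserves the space of quadratic payoffs. The converse question is considered, namely, which nonlinear optimal control problems on $\R^n$ preserve some finite dimensional linear space of smooth payoffs. The Hamiltonian is assumed to be smooth, time invariant, and convex in the costate, with either a growth condition on the Hamiltonian or a properness condition on the space. It is shown that the evolution on any such space is a cascade of linear equations and one matrix DRE of order at most $n$, and that every finite escape of the value function is a finite escape of this DRE. For controllable problems, the space has dimension at most $(n+1)(n+2)/2$, with equality only if the problem is linear quadratic in suitable global coordinates. If the problem is controllable and the space separates points, the Hamiltonian is determined explicitly: it combines the linear quadratic class with the class covered by the Hopf formula. Examples show that convexity, smoothness, and the growth or properness condition cannot be omitted.
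\end{abstract}


\section{INTRODUCTION}
\label{sec:intro}

The Hamilton-Jacobi-Bellman (HJB) equation associated with $\mathscr{L}_2$-gain analysis of a linear system evolves each quadratic payoff $\half x'P_0x$ within the space of quadratic forms. On that space it reduces to the differential Riccati equation (DRE)
\begin{align}
	\dot P_t & = A'P_t + P_tA + P_tBB'P_t + C'C .
	\label{eq:DRE}
\end{align}
The solutions of \er{eq:DRE} can be encoded in a semigroup of matrices, by means of the symplectic fundamental solution \cite{DM:73}, the max-plus dual space fundamental solution of McEneaney \cite{M:08}, or the max-plus primal space fundamental solution of Dower and Zhang \cite{DZ:15}. The last of these detects finite escape through a single matrix inequality.

The max-plus linearity used in \cite{M:08,DZ:15} is shared by all deterministic optimal control problems. The invariant finite dimensional space is the ingredient that is special to \er{eq:DRE}. Such spaces also underlie two methods for avoiding the curse of dimensionality. The max-plus method of \cite{M:07,Q:14} propagates quadratic payoffs, while methods based on the Hopf formula \cite{H:65,DO:16} propagate affine payoffs. It is natural to ask whether there are other invariant spaces, for nonlinear problems, whose evolution is governed by essentially different ordinary differential equations (ODEs).

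Related questions have been answered in more structured settings. Invariant spaces of nonlinear differential operators are studied in \cite{GS:07}, where the dimension is shown to be at most three for first order operators in one variable. In nonlinear filtering with nondegenerate additive noise, the functions in a finite dimensional estimation algebra are quadratic \cite{O:80}, and the algebras of maximal rank have been classified \cite{YH:05}. Riccati equations are obtained for affine Markov processes on prescribed state spaces \cite{DFS:03}, including symmetric cones \cite{CKMT:16}. In Riemannian geometry, a function that determines the length of its own gradient has level sets forming tubes \cite{W:87}, and the quadratic polynomials that are constant along a singular Riemannian foliation form a Jordan algebra \cite{MR:20}. No corresponding classification appears to be available for general convex Hamiltonians.

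In this paper, the question is answered in the negative for smooth convex Hamiltonians and linear spaces of smooth payoffs, under the growth or properness condition of Assumption \ref{ass:complete}. No polynomial structure or nondegeneracy is assumed. Theorem \ref{thm:main} shows that the reduced ODE consists of linear equations and one matrix DRE. If the space is spanned by nonnegative functions and the Hamiltonian is nonnegative at zero costate, this DRE is exactly \er{eq:DRE}, with $(A,B)$ controllable. In this sense the class of equations treated in \cite{DZ:15} is exhaustive. For controllable problems, Theorem \ref{thm:class} gives the sharp dimension bound, and identifies the Hamiltonian itself when the payoffs separate points.

The proofs rest on the observation that optimal closed loop flows act as linear automorphisms of the cone of nonnegative payoffs. The theory of convex cones \cite{KMO:70,DK:79,FK:94} then provides a Jordan product. An idempotent of that product generates a flow that can be linearized globally using \cite{BLM:19}, and the payoffs become quadratic in the linearizing variables.

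The paper is arranged as follows. Invariant spaces are defined in Section \ref{sec:reduction}, together with a model class of problems. Their Riccati structure is derived in Section \ref{sec:structure}, and is applied to fundamental solutions and to the classification of controllable problems in Section \ref{sec:class}. Examples and conclusions appear in Sections \ref{sec:examples} and \ref{sec:conc}. Most proofs are given in the appendices.

Throughout, smooth means $C^\infty$, a prime denotes transposition, and $\Sym^{r\times r}$ is the space of real symmetric $r\times r$ matrices. A vector field $X$ acts on functions by $X\phi\doteq(\nabla\phi)'X$, and is {\em complete} if its flow exists for all positive and negative times. Derivatives of maps between vector spaces are denoted by $D$, and $c$ denotes a positive constant that may change from line to line.


\section{FINITE DIMENSIONAL REDUCTIONS}
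\label{sec:reduction}

\subsection{Optimal control problem}
Let $H:\R^n\times\R^n\to\R$ be smooth, with $H(x,\cdot)$ convex for every $x$. These two properties are standing hypotheses. With $L(x,v)\doteq\sup_p\{p'v-H(x,p)\}$, define
\begin{align}
	G_t(x,\xi) & \doteq \sup\Bigl\{ -\!\int_0^t\! L(x_s,\dot x_s)\,ds \,\Bigm|\, x_0=x,\ x_t=\xi \Bigr\},
	\nn\\
	(\opS_t\psi)(x) & \doteq \sup_{\xi\in\R^n}\{ G_t(x,\xi)+\psi(\xi)\},
	\nn
\end{align}
the first supremum being over absolutely continuous paths. Here $\opS_t$ is the dynamic programming evolution operator, and $G_t$ is its max-plus primal space kernel. For instance, the dynamics $\dot x=f(x)+\sigma(x)w$ with running payoff $\ell(x)-\half|w|^2$ correspond to
\begin{align}
	H(x,p) & = p'f(x)+\half|\sigma(x)'p|^2+\ell(x).
	\label{eq:L2}
\end{align}

\subsection{Invariant spaces}
A finite dimensional linear space $\cV$ of smooth functions on $\R^n$ is called {\em invariant} if
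\begin{align}
	F(\psi) & \doteq H(\cdot,\nabla\psi(\cdot))\in\cV \qquad \forall\ \psi\in\cV.
	\label{eq:F}
\end{align}
Adjoining the constants preserves \er{eq:F}, so $1\in\cV$ is assumed throughout. On $\cV$, the HJB equation $\partial_t\psi_t=H(x,\nabla\psi_t)$ is the {\em reduced ODE}
\begin{align}
	\dot\psi_t & = F(\psi_t),
	\label{eq:ODE}
\end{align}
whose maximal horizon of existence is denoted by $t^*(\psi_0)$.

Point evaluations span the dual of $\cV$, so $F$ is smooth, and its derivatives may be computed pointwise. Put
\begin{align}
	X_\psi & \doteq H_p(\cdot,\nabla\psi), \qquad a_\psi\doteq H_{pp}(\cdot,\nabla\psi)\ge0,
	\nn
\end{align}
and write $a[\phi,\eta]\doteq(\nabla\phi)'a\nabla\eta$ for any matrix field $a$. Then
\begin{align}
	DF(\psi)\phi & = X_\psi\phi, \qquad D^2F(\psi)[\phi,\eta]=a_\psi[\phi,\eta],
	\label{eq:DF}
\end{align}
and both functions belong to $\cV$ for $\psi,\phi,\eta\in\cV$. Let $\Psi:\R^n\to\R^{\dim\cV}$ be a map whose components form a basis of $\cV$.

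\begin{assumption}
\label{ass:complete}
The space $\cV$ is invariant, and at least one of the following holds:
\begin{enumerate}[(i)]
\item $X_0=H_p(\cdot,0)$ is globally Lipschitz, and $|H_{pp}(x,p)|\le c\,(1+|x|^2)$ for all $x,p\in\R^n$;
\item $|\Psi(x)|\to\infty$ as $|x|\to\infty$.
\end{enumerate}
\end{assumption}

Condition (i) does not restrict $\cV$. For \er{eq:L2}, it states that $f$ is Lipschitz and $\sigma$ has linear growth. Condition (ii) does not restrict $H$. It holds if $\cV$ contains a coercive function, or contains the coordinate functions.

\begin{lemma}
\label{lem:value}
Under Assumption \ref{ass:complete}, every field $X_\psi$, $\psi\in\cV$, is complete. For $\psi_0\in\cV$ and $t\ge0$, the value function $\opS_t\psi_0$ is finite everywhere if and only if $t<t^*(\psi_0)$, in which case it equals the solution $\psi_t$ of \er{eq:ODE}.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:value}.
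\end{IEEEproof}

\subsection{A model class}
Split the state as $(y,z)\in\R^r\times\R^d$, with costate $(p,\theta)$. A Hamiltonian is said to be of {\em LQ-Hopf form} if
\begin{align}
	H & = \half|B'p|^2+p'(A_\theta y+b_\theta)+\half y'Q_\theta y+q_\theta'y
	\nn\\
	& \qquad + h_\theta+z'(K\theta+k),
	\label{eq:model}
\end{align}
where $B,K,k$ are constant, $A_\theta,b_\theta$ are affine in $\theta$, and $Q_\theta,q_\theta,h_\theta$ are smooth in $\theta$. The case $d=0$ is the linear quadratic (LQ) problem with affine terms. The case $r=0$ is that of the Hopf formula, with linear drift. By substitution, the space
\begin{align}
	\{ \text{polynomials of degree}\le2\text{ in }y \} \oplus \{ \theta'z \mid \theta\in\R^d\}
	\label{eq:model-V}
\end{align}
is invariant for \er{eq:model}. It separates points and satisfies Assumption \ref{ass:complete}(ii).


\section{RICCATI STRUCTURE}
\label{sec:structure}

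\subsection{The cone of nonnegative payoffs}
Define
\begin{align}
	\cC & \doteq \{\phi\in\cV \mid \phi(x)\ge0\ \forall\, x\in\R^n\}, \qquad \cW\doteq\cC-\cC.
	\nn
\end{align}
The cone $\cC$ is {\em regular} in $\cW$, meaning that it is closed and convex, contains no line, and spans $\cW$. The Lie algebra of its group of linear automorphisms is
\begin{align}
	\aut & \doteq \{ Z:\cW\to\cW \text{ linear} \mid \exp(tZ)\,\cC=\cC\ \ \forall\, t\in\R\}.
	\nn
\end{align}

The control may act on some states only through the drift $X_0$. To account for this, let $\chi_t$ be the flow of $X_0$, so that $T_t\phi\doteq\phi\circ\chi_t=\exp(tX_0)\phi$ for $\phi\in\cV$. Transport a matrix field $a$ by $a^t\circ\chi_t\doteq(D\chi_t)\,a\,(D\chi_t)'$, or equivalently,
\begin{align}
	a^t[\phi,\eta] & = T_{-t}\bigl(a[T_t\phi,T_t\eta]\bigr).
	\label{eq:transport}
\end{align}
Let $\cA$ be the set of finite sums of fields $a_\psi^t$, with $\psi\in\cV$ and $t\in\R$. Its elements play the role of controllability gramians. For $a\in\cA$ and $\phi\in\cV$, \er{eq:DF} and \er{eq:transport} give $a[\phi,\phi]\in\cC$. By polarization,
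\begin{align}
	a[\cV,\cV] & \subset\cW \qquad \forall\ a\in\cA.
	\label{eq:range}
\end{align}

\begin{lemma}
\label{lem:flows}
Suppose Assumption \ref{ass:complete} holds, and let $a\in\cA$ and $\phi,\psi\in\cV$. Then:
\begin{enumerate}[1)]
\item the field $a\nabla\phi$ is complete, and an integral curve $x_s$ converges as $s\to-\infty$ if $\int_{-\infty}^0 a[\phi,\phi](x_s)^{1/2}\,ds<\infty$;
\item the restrictions of $a[\phi,\cdot]$ and $DF(\psi)$ to $\cW$ belong to $\aut$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:flows}.
\end{IEEEproof}

Let $\cB$ be the vector space of symmetric bilinear maps $\beta:\cW\times\cW\to\cW$ such that $\beta(\phi,\cdot)\in\aut$ for all $\phi\in\cW$. By Lemma \ref{lem:flows}, each $a\in\cA$ defines an element of $\cB$. The next lemma belongs in substance to the theory of regular cones and their tube domains \cite{KMO:70,DK:79}. A direct proof is included.

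\begin{lemma}
\label{lem:cone}
Let $\cC$ be any regular cone in a finite dimensional space $\cW$, and let $\beta\in\cB$. Then:
\begin{enumerate}[1)]
\item $\beta=0$ if $\tr\beta(\phi,\cdot)=0$ for all $\phi\in\cW$;
\item $\beta=0$ if $\beta(\rho,\rho)=0$ for one interior point $\rho$ of $\cC$;
\item $\beta$ is a Jordan product, i.e. the operators $\beta(\phi,\cdot)$ and $\beta(\beta(\phi,\phi),\cdot)$ commute for all $\phi\in\cW$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:cone}.
\end{IEEEproof}

\subsection{Global coordinates}
Define
\begin{align}
	\cZ & \doteq \{\phi\in\cW \mid a\nabla\phi\equiv0\ \ \forall\, a\in\cA\}.
	\nn
\end{align}
As $\cA$ is closed under transport, $T_t\cZ=\cZ$ for all $t$. The kernel of a sum of nonnegative definite matrices is the intersection of their kernels, and $\cW$ is finite dimensional. Hence there is a single $\bar a\in\cA$, fixed from now on, such that
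\begin{align}
	\cZ & = \{\phi\in\cW \mid \bar a[\phi,\phi]=0\}.
	\label{eq:Z}
\end{align}
By Lemma \ref{lem:cone}, $\phi\cdot\eta\doteq\half\bar a[\phi,\eta]$ makes $\cW$ a Jordan algebra.

\begin{lemma}
\label{lem:coords}
Under Assumption \ref{ass:complete}, there exist $r\in\{0,\dots,n\}$, a connected manifold $N$, a diffeomorphism $x\mapsto(y,z)$ of $\R^n$ onto $\R^r\times N$, and decompositions
\begin{align}
	\cV & = \cU\oplus\cW, \qquad \cW=\cW_2\oplus\cW_1\oplus\cW_0,
	\label{eq:split}
\end{align}
with the following properties:
\begin{enumerate}[1)]
\item the elements of $\cW_j$ are homogeneous polynomials of degree $j$ in $y$, with coefficients smooth in $z$, and the elements of $\cU$ are independent of $y$;
\item $\cW_0=\cZ$;
\item $e\doteq\half|y|^2$ belongs to $\cW_2$, and $e\cdot e=e$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:coords}.
\end{IEEEproof}

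The component of $\phi\in\cV$ in $\cW_j$ is denoted by $\phi_j$. A consequence of property 1) is that an element of $\cV$ that is $O(|y|^3)$ as $y\to0$, for each $z$, must vanish. This forces $F$ to be quadratic along $\cW$, although $H$ need not be quadratic in $p$.

\begin{lemma}
\label{lem:quadratic}
Under Assumption \ref{ass:complete},
\begin{align}
	& a[\cW_i,\cW_j]\subset\cW_{i+j-2},
	\label{eq:grading}
	\\
	& F(\psi+\phi)=F(\psi)+X_0\phi+a_0[\psi,\phi]+\half a_0[\phi,\phi],
	\label{eq:quadratic}
\end{align}
for all $a\in\cA$, $i,j\in\{1,2\}$, $\psi\in\cV$, and $\phi\in\cW$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:quadratic}.
\end{IEEEproof}

\subsection{The reduced ODE}

\begin{theorem}
\label{thm:main}
Let $H$ be smooth and convex in $p$, and suppose Assumption \ref{ass:complete} holds. Write $\psi=\theta+\phi_2+\phi_1+\phi_0$ according to \er{eq:split}. There is an injective linear map $\pi:\cW_2\to\Sym^{r\times r}$, $r\le n$, such that, with $P\doteq\pi(\phi_2)$, the reduced ODE \er{eq:ODE} reads
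\begin{align}
	\dot\theta & = K\theta+k,
	\label{eq:theta}\\
	\dot P & = A_\theta'P+PA_\theta+PBB'P+Q_\theta,
	\label{eq:P}\\
	\dot\phi_1 & = \Gamma(\theta,P)\,\phi_1+\gamma_1(\theta,P),
	\label{eq:phi1}\\
	\dot\phi_0 & = X_0\,\phi_0+\gamma_0(\theta,P,\phi_1).
	\label{eq:phi0}
\end{align}
Here $K,k,B$ are constant, $A_\theta$ is affine in $\theta$, $\Gamma(\theta,P)$ is a linear operator on $\cW_1$, and all coefficients are smooth. The pair $(A_0,B)$ is controllable. If $H(\cdot,0)\ge0$, then $Q_0\ge0$.
\end{theorem}

\begin{IEEEproof}
By \er{eq:DF} and \er{eq:range}, the $\cU$-component of $F$ is affine. By \er{eq:quadratic} and Lemma \ref{lem:flows}, it depends only on $\theta$. This gives \er{eq:theta}. The remaining equations are obtained from \er{eq:quadratic} by studying
\begin{align}
	\opL_\theta & \doteq DF(\theta)|_{\cW}=X_0+a_0[\theta,\cdot]\in\aut.
	\nn
\end{align}

{\em Triangular form.} The space $\cW_0=\cZ$ is preserved by $X_0$ and annihilated by $a_0[\theta,\cdot]$. Next,
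\begin{align}
	\cW_1\oplus\cW_0 & = \{\phi\in\cW \mid a[\phi,\phi]\in\cZ\ \ \forall\, a\in\cA\}.
	\label{eq:flag}
\end{align}
Indeed, the inclusion from left to right is given by \er{eq:grading}. Conversely, the degree two component of $\bar a[\phi,\phi]$ is $\bar a[\phi_2,\phi_2]$, which by \er{eq:Z} vanishes only if $\phi_2=0$. The right-hand side of \er{eq:flag} is preserved by $T_t$, and hence by $X_0$. For $\phi\in\cW_1$,
\begin{align}
	a_0[\theta,\phi]^2 & \le a_0[\theta,\theta]\ a_0[\phi,\phi]
	\nn
\end{align}
pointwise. The two factors on the right have degrees at most two and zero in $y$, so $a_0[\theta,\phi]$ has degree at most one. Thus $\opL_\theta$ preserves both $\cW_0$ and $\cW_1\oplus\cW_0$. Taking components in \er{eq:quadratic} now gives
\begin{align}
	\dot\phi_2 & = F(\theta)_2+(\opL_\theta\phi_2)_2+\half a_0[\phi_2,\phi_2],
	\label{eq:phi2}\\
	\dot\phi_1 & = F(\theta)_1+(\opL_\theta(\phi_2+\phi_1))_1+a_0[\phi_2,\phi_1],
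	\nn\\
	\dot\phi_0 & = F(\theta)_0+(\opL_\theta(\phi_2+\phi_1))_0+\half a_0[\phi_1,\phi_1]+X_0\phi_0.
	\nn
\end{align}
The last two equations have the form \er{eq:phi1}, \er{eq:phi0}.

{\em Matrix representation.} Write $\phi\in\cW_2$ as $\half y'P_\phi(z)y$. For $a\in\cA$, let $S_a(z)\ge0$ be the matrix with entries $a[y_i,y_j](0,z)$. Since $a[\phi,\phi]\in\cW_2$, it equals its terms of degree two in $y$, so
\begin{align}
	a[\phi,\phi] & = y'P_\phi(z)S_a(z)P_\phi(z)\,y.
	\label{eq:PSP}
\end{align}
As $P_e=I$ and $e\cdot e=e$, it follows that $S_{\bar a}=I$. For each $z$, the map $\phi\mapsto P_\phi(z)$ is therefore a homomorphism from $\cW_2$ to $\Sym^{r\times r}$ with the product $\half(P\tilde P+\tilde PP)$. In particular, $\cW_2$ has unit $e$, and a sum of squares in $\cW_2$ vanishes only trivially. That is, $\cW_2$ is a Euclidean Jordan algebra. Two standard properties of such algebras are required \cite{FK:94,J:68}:
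\begin{enumerate}[(a)]
\item every element is of the form $\sum_i\lambda_ie_i$, where the $e_i$ are nonzero, pairwise orthogonal idempotents with sum $e$;
\item the Lie algebra of the automorphism group of the cone of squares is spanned by the multiplication operators and their commutators.
\end{enumerate}

In (a), the matrices $P_{e_i}(z)$ are mutually orthogonal projections. Their ranks are continuous in $z$, and are thus constant and nonzero on the connected manifold $N$. Consequently,
\begin{align}
	& \text{the spectrum of $P_\phi(z)$ is $\{\lambda_i\}$ for every $z\in N$.}
	\label{eq:spectrum}
\end{align}
Fix $z_0\in N$, and set $\pi(\phi)\doteq P_\phi(z_0)$. By \er{eq:spectrum}, $\pi$ is injective, and every element of $\cC\cap\cW_2$ is a square. Squares are nonnegative functions, so $\cC\cap\cW_2$ is the cone of squares of $\cW_2$.

If $\phi\ge0$, then $\phi_2\ge0$. Hence $\cC\cap\cW_2$ is also the image of $\cC$ in the quotient $\cW/(\cW_1\oplus\cW_0)\cong\cW_2$, and the map $\phi\mapsto(\opL_\theta\phi)_2$ induced on that quotient generates automorphisms of it. Under $\pi$, multiplication operators take the form $P\mapsto A'P+PA$, as do commutators of maps of this form. By (b), there is a matrix $A_\theta$ such that
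\begin{align}
	\pi((\opL_\theta\phi)_2) & = A_\theta'\,\pi(\phi)+\pi(\phi)A_\theta \qquad\forall\ \phi\in\cW_2.
	\nn
\end{align}
As $\opL_\theta$ is affine in $\theta$, $A_\theta$ may be chosen affine in $\theta$. With $BB'\doteq S_{a_0}(z_0)$ and $Q_\theta\doteq\pi(F(\theta)_2)$, \er{eq:phi2} and \er{eq:PSP} yield \er{eq:P}. If $F(0)=H(\cdot,0)\ge0$, then $F(0)_2\ge0$, so $Q_0\ge0$.

{\em Controllability.} Write $\bar a=\sum_ia_{\psi_i}^{t_i}$. By \er{eq:quadratic}, $a_{\psi_i}[\cdot,\cdot]$ agrees with $a_0[\cdot,\cdot]$ on $\cW$. The operator $T_t$ acts on degree two components by $P\mapsto\exp(A_0't)P\exp(A_0t)$. Applying \er{eq:transport} and \er{eq:PSP} to the identity $e=\half\bar a[e,e]$ gives
\begin{align}
	I & = {\textstyle\sum_i}\exp(A_0t_i)\,BB'\exp(A_0't_i).
	\nn
\end{align}
The range of the right-hand side lies in the controllable subspace of $(A_0,B)$, which is therefore $\R^r$.
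\end{IEEEproof}


\section{FUNDAMENTAL SOLUTIONS AND CLASSIFICATION}
\label{sec:class}

\subsection{Fundamental solutions and finite escape}
The DRE \er{eq:P} is linearized by its Hamiltonian system. Theorem \ref{thm:main} therefore allows \er{eq:ODE} to be solved by integrating four linear systems in succession. It also transfers the finite escape test of \cite{DZ:15} to nonlinear problems.

\begin{corollary}
\label{cor:escape}
Suppose Assumption \ref{ass:complete} holds, and let $\psi_0\in\cV$ have coordinates $\theta_0$, $P_0$ as in Theorem \ref{thm:main}.
\begin{enumerate}[1)]
\item $\opS_t\psi_0$ is finite everywhere if and only if the solution of \er{eq:theta}, \er{eq:P} from $(\theta_0,P_0)$ exists on $[0,t]$.
\item If $\cV$ is spanned by nonnegative functions and $H(\cdot,0)\ge0$, then \er{eq:P} is the constant coefficient DRE \er{eq:DRE}, with $(A,B)$ controllable.
\item In case 2), suppose that $r\ge1$, and that \er{eq:DRE} has a solution on $[0,\infty)$ from an invertible symmetric $M<P_0$. Let $\{\Lambda_t\}_{t>0}$ be the max-plus primal space fundamental solution semigroup of \cite{DZ:15} for \er{eq:DRE}. Then, for $t>0$, $\opS_t\psi_0$ is finite everywhere if and only if $P_0+\Lambda_t^{22}<0$, in which case
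\begin{align}
	P_t & = \Lambda_t^{11}-\Lambda_t^{12}(P_0+\Lambda_t^{22})^{-1}(\Lambda_t^{12})'.
	\label{eq:Lambda}
\end{align}
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Equations \er{eq:theta}, \er{eq:phi1}, \er{eq:phi0} are affine in their own unknowns, so only \er{eq:P} can cause finite escape. Lemma \ref{lem:value} then gives 1). In case 2), $\cU=\{0\}$, and $Q_0\ge0$ factors as $C'C$. Under the hypotheses of 3), it is proved in \cite[Section III and Appendix E]{DZ:15} that the solution of \er{eq:DRE} exists on $[0,t]$ exactly when $P_0+\Lambda_t^{22}<0$, and is then given by \er{eq:Lambda}.
\end{IEEEproof}

\subsection{Controllable problems}
Components of the state that the control cannot influence may carry invariant spaces of any dimension, on which the evolution is linear. They are excluded by a condition on the kernel $G_t$. For \er{eq:DRE}, finiteness of that kernel is linked to controllability of $(A,B)$ in \cite{DZ:15}.

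\begin{assumption}
\label{ass:control}
There exist $t>0$ and $x_0\in\R^n$ such that $G_t(x_0,\xi)>-\infty$ for all $\xi\in\R^n$.
\end{assumption}

\begin{theorem}
\label{thm:class}
Let $H$ be smooth and convex in $p$, and suppose Assumptions \ref{ass:complete} and \ref{ass:control} hold.
\begin{enumerate}[1)]
\item $\dim\cV\le(n+1)(n+2)/2$.
\item If $\cV$ separates the points of $\R^n$, there is a diffeomorphism $\Phi:\R^n\to\R^r\times\R^d$, with components in $\cV$, that brings $H$ to the LQ-Hopf form \er{eq:model}. That is, $H(x,D\Phi(x)'(p,\theta))$ is given by \er{eq:model} at $(y,z)=\Phi(x)$. In these coordinates, $\cV$ is contained in \er{eq:model-V}.
\item If equality holds in 1), or if $\cV$ separates points and is spanned by nonnegative functions, then the conclusion of 2) holds with $d=0$, so that the problem is LQ.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:class}.
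\end{IEEEproof}

The converse of 2) is supplied by \er{eq:model-V}. Hence a controllable problem with a smooth convex Hamiltonian has a point separating invariant space satisfying Assumption \ref{ass:complete} {\em if and only if} it is of LQ-Hopf form in some global coordinates. The bound in 1) is attained by every controllable LQ problem.


\section{EXAMPLES}
\label{sec:examples}

\subsection{Example -- coupled Riccati and Hopf variables}
Consider the nonholonomic integrator $\dot y=w$, $\dot z=w'Jy$, with $y\in\R^2$, running payoff $-\half|w|^2$, and $J$ the rotation through a right angle. Its Hamiltonian $\half|p+\theta Jy|^2$ is of the form \er{eq:model}. On \er{eq:model-V}, $\theta$ is constant and
\begin{align}
	\dot P & = \theta\,(J'P+PJ)+P^2+\theta^2I.
	\nn
\end{align}
The payoff $\theta z$ evolves to $\theta z+\half\theta\tan(\theta t)|y|^2$. The dependence of \er{eq:P} on $\theta$ is thus needed, and it affects the finite escape time.

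\subsection{Example -- payoffs that do not separate points}
In \er{eq:L2}, take $\sigma=I$, $\ell=\half|x|^2$, and any smooth $f$ with $x'f(x)=0$. The span of $1$ and $|x|^2$ is invariant, and Assumptions \ref{ass:complete} and \ref{ass:control} hold. The payoff $\half\alpha|x|^2$ evolves by $\dot\alpha=\alpha^2+1$, in agreement with Theorem \ref{thm:main}, while the drift along spheres is arbitrary. This is the reason that separation of points is required in order to identify $H$.

\subsection{Example -- necessity of the hypotheses}
{\em Convexity.} Let $g$ be any smooth vector field and $H(x,p)=x'g(p)$. The affine functions form an invariant space satisfying Assumption \ref{ass:complete}(ii), with $\cW=\R$. The slope obeys $\dot\theta=g(\theta)$ in place of \er{eq:theta}, so every smooth ODE occurs.

{\em Growth or properness.} Let $g$ be any polynomial vector field of degree two, such as the Lorenz field. Put $\xi_i\doteq\tanh x_i$ and $\nu_i\doteq p_i\cosh^2x_i$. For large $\kappa$, the Hamiltonian $H=\xi'g(\nu)+\kappa|\nu|^2$ is smooth and strictly convex in $p$. The span of $1,\xi_1,\dots,\xi_n$ is invariant, and the coefficients of $\xi$ obey $\dot\theta=g(\theta)$. As these payoffs are bounded, the conclusions of Lemma \ref{lem:coords} and Theorem \ref{thm:main} would force $r=0$, $\cU=\{0\}$, and an affine reduced ODE.

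{\em Smoothness.} For $n=1$ and $H=p^4$, the coercive $C^1$ function $|x|^{4/3}$ and the constants span a space satisfying \er{eq:F}. The payoff $\alpha|x|^{4/3}$ evolves by the quartic equation $\dot\alpha=(4\alpha/3)^4$.


\section{CONCLUSIONS}
\label{sec:conc}

For smooth convex Hamiltonians, and under a growth or properness condition, the evolution on any invariant finite dimensional linear space of smooth payoffs consists of linear equations and one matrix DRE. Controllable problems with a point separating space of this kind are exactly those that are of LQ-Hopf form in global coordinates. An exact reduction with essentially different dynamics must therefore leave this setting, for example by using nonsmooth payoffs or a family of payoffs that is not a linear space. Such families are not classified here.


\appendix

\subsection{Proof of Lemma \ref{lem:value}}
\label{app:value}

Let $s\mapsto\eta_s\in\cV$ be continuous on a compact interval, and let $\dot x_s=X_{\eta_s}(x_s)$. By \er{eq:DF}, $\Psi(x_s)$ satisfies a linear ODE with continuous coefficients, and is bounded. Under condition (ii), $x_s$ is then bounded. Under condition (i), write $X_\eta=X_0+\hat a\nabla\eta$, with $\hat a\doteq\int_0^1a_{\tau\eta}\,d\tau$. The function $\hat a[\eta,\eta]=(X_\eta-X_0)\eta$ belongs to $\cV$ and depends continuously on $\eta$, so it is bounded along the solution. As $|\hat a\nabla\eta|^2\le|\hat a|\,\hat a[\eta,\eta]$, it follows that $|\dot x_s|\le c(1+|x_s|)$. In either case, the solution extends to the whole interval. In particular, each $X_\psi$ is complete.

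Let $t<t^*(\psi_0)$. Along any absolutely continuous path,
\begin{align}
	{\textstyle\frac{d}{ds}}\psi_{t-s}(x_s)
	& = (\nabla\psi_{t-s})'\dot x_s-H(x_s,\nabla\psi_{t-s})\le L(x_s,\dot x_s),
	\nn
\end{align}
with equality if $\dot x_s=X_{\psi_{t-s}}(x_s)$. Such a path exists on $[0,t]$ from every initial state. Integration gives $\opS_t\psi_0=\psi_t$.

Now let $s<t^*(\psi_0)\le t$, and put $T_\tau=\exp(\tau X_0)$ on $\cV$. Follow $X_0$ for time $t-s$, and an optimal path thereafter. Since $L(x,X_0(x))=-H(x,0)$,
\begin{align}
	\opS_t\psi_0 & \ge u_s\doteq T_{t-s}\psi_s+\int_0^{t-s}T_\tau F(0)\,d\tau\in\cV.
	\nn
\end{align}
By convexity, $\dot u_s=T_{t-s}(F(\psi_s)-F(0)-X_0\psi_s)\ge0$. If $\opS_t\psi_0$ were finite everywhere, $u_s$ would be pointwise bounded, and hence bounded in $\cV$. Then $\psi_s$ would be bounded on $[0,t^*(\psi_0))$, contradicting maximality.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:flows}}
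\label{app:flows}

{\em 1)} Let $x_s$ be an integral curve of $a\nabla\phi$, and set $\lambda_s\doteq a[\phi,\phi](x_s)^{1/2}$. Each $a[\Psi_i,\Psi_i]$ lies in $\cV$, and so is bounded by $c|\Psi|$. The Cauchy-Schwarz inequality gives
\begin{align}
	|{\textstyle\frac{d}{ds}}\Psi(x_s)| & \le c\,|\Psi(x_s)|^{1/2}\lambda_s,
	\qquad |\dot x_s|\le|a(x_s)|^{1/2}\lambda_s.
	\nn
\end{align}
Under condition (i), each $\chi_t$ is bi-Lipschitz, so $|a(x)|\le c(1+|x|^2)$. Consider an interval on which $\lambda$ is integrable. Gronwall's inequality, applied to the first estimate under (ii) and to the second under (i), shows that $x_s$ is bounded there. The second estimate then shows that the curve has finite length. This proves the convergence claim. On bounded intervals $\lambda$ is bounded, because $\Psi(x_s)$ satisfies a linear ODE by \er{eq:range}. Completeness follows.

{\em 2)} If $X$ is complete and $X\cV\subset\cV$, then $\exp(tX)$ acts on $\cV$ by composition with the flow of $X$. It therefore preserves $\cC$ for all $t\in\R$, and $X|_{\cW}\in\aut$. This applies to $a\nabla\phi$ and to $X_\psi$.
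\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:cone}}
\label{app:cone}

Let $\cC^*$ be the dual cone, and let
\begin{align}
	\omega(\rho) & \doteq \log\int_{\cC^*}\exp(-\langle\xi,\rho\rangle)\,d\xi
	\nn
\end{align}
be the logarithm of the characteristic function \cite[Chapter I]{FK:94}. It is smooth on the interior of $\cC$, and its Hessian is positive definite, being the covariance of a probability density. For $Z\in\aut$, a change of variables gives $\omega(\exp(tZ)\rho)=\omega(\rho)-t\tr Z$. Differentiating in $t$, and then in $\rho$,
\begin{align}
	D\omega(\rho)[Z\rho] & = -\tr Z, \quad D^2\omega(\rho)[Z\rho,\phi]=-D\omega(\rho)[Z\phi].
	\nn
\end{align}
Use the second identity with $Z=\beta(\rho,\cdot)$ and the first with $Z=\beta(\phi,\cdot)$. By symmetry of $\beta$,
\begin{align}
	D^2\omega(\rho)[\beta(\rho,\rho),\phi] & = \tr\beta(\phi,\cdot)
	\label{eq:key}
\end{align}
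for all interior $\rho$ and all $\phi$. If the traces vanish, then $\beta(\rho,\rho)=0$ on an open set, which gives 1). If $\beta(\rho,\rho)=0$ at one interior point, then the traces vanish, which gives 2).

By \er{eq:key}, the local diffeomorphism $\rho\mapsto D\omega(\rho)$ maps every vector field $\rho\mapsto\beta(\rho,\rho)$, $\beta\in\cB$, to a constant field. Any two such fields therefore commute. That is,
\begin{align}
	\beta(\rho,\tilde\beta(\rho,\rho)) & = \tilde\beta(\rho,\beta(\rho,\rho)) \qquad\forall\ \beta,\tilde\beta\in\cB.
	\label{eq:commute}
\end{align}
This polynomial identity extends to all $\rho\in\cW$. Write $R_\phi\doteq\beta(\phi,\cdot)$, $\rho^2\doteq R_\rho\rho$, and $\rho^3\doteq R_\rho\rho^2$. For $Z\in\aut$, the map
\begin{align}
	\tilde\beta(\phi,\eta) & \doteq Z\beta(\phi,\eta)-\beta(Z\phi,\eta)-\beta(\phi,Z\eta)
	\nn
\end{align}
is in $\cB$, since $\tilde\beta(\phi,\cdot)=[Z,R_\phi]-R_{Z\phi}$. Insert it in \er{eq:commute} with $Z=R_\eta$, and regard both sides as operators on $\eta$, to obtain
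\begin{align}
	R_{\rho^3}+2R_\rho^3 & = R_{\rho^2}R_\rho+2R_\rho R_{\rho^2}.
	\label{eq:R1}
\end{align}
Applied to $\rho$, this yields $\beta(\rho^2,\rho^2)=\beta(\rho,\rho^3)$. The derivative of the latter identity is
\begin{align}
	4R_{\rho^2}R_\rho & = R_{\rho^3}+2R_\rho^3+R_\rho R_{\rho^2}.
	\nn
\end{align}
Substituting \er{eq:R1} gives $R_{\rho^2}R_\rho=R_\rho R_{\rho^2}$, which is 3).
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:coords}}
\label{app:coords}

The following facts on finite dimensional real Jordan algebras are used, see \cite[Chapter IV]{S:66} and \cite{J:68}. Multiplication by an idempotent $e$ is diagonalizable, with eigenvalues in $\{1,\half,0\}$, and its kernel is a subalgebra. The idempotent can be chosen, possibly zero, so that this subalgebra is nil. In a nil Jordan algebra, all multiplication operators are nilpotent.

Choose such an $e$ in $(\cW,\cdot)$, and note that $e=e\cdot e\ge0$. The field $E\doteq\bar a\nabla e$ is complete by Lemma \ref{lem:flows}, and $E\phi=2e\cdot\phi$ on $\cW$. Define $\cW_j\doteq\{\phi\in\cW\mid E\phi=j\phi\}$, so that $\cW=\cW_2\oplus\cW_1\oplus\cW_0$ and $e\in\cW_2$.

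{\em The space $\cW_0$.} The projection $\lim_{t\to-\infty}\exp(tE)$ of $\cW$ onto $\cW_0$ preserves $\cC$. Hence $\cC\cap\cW_0$ spans $\cW_0$, and is a regular cone there. Multiplications by elements of $\cW_0$ preserve $\cW_0$, generate automorphisms of this cone, and have zero trace on $\cW_0$. By Lemma \ref{lem:cone}, part 1), the product vanishes on $\cW_0$. So $\cW_0\subset\cZ$ by \er{eq:Z}. The reverse inclusion is immediate.

{\em The zero set.} Let $N\doteq\{x\mid e(x)=0\}$. Along an integral curve of $E$, $\bar a[e,e](x_s)=2\exp(2s)\,e(x_0)$. By Lemma \ref{lem:flows}, every integral curve converges to a point of $N$ as $s\to-\infty$.

Near a point of $N$, the splitting lemma for critical points provides coordinates $(u,v)$ in which $e=\half|u|^2+g(v)$, where $g\ge0$ vanishes at $0$ together with its first and second derivatives. On $u=0$, the identity $2e=\bar a[e,e]$ gives $2g\le\kappa|\nabla g|^2$ for some $\kappa>0$. Near $v=0$, $|D^2g|\le1/(2\kappa)$, so Taylor's theorem yields
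\begin{align}
	0 & \le g(v-\kappa\nabla g(v))\le g(v)-{\textstyle\frac34}\kappa|\nabla g(v)|^2\le-\half g(v).
	\nn
\end{align}
Thus $g\equiv0$ near $0$, and $N$ is locally the submanifold $u=0$. The identity $2e=\bar a[e,e]$ now shows that $\bar a[u_i,u_j]=\delta_{ij}$ on $N$. Consequently,
\begin{align}
	E|_N & = 0, \qquad Eu_i=u_i+O(|u|^2).
	\label{eq:Euler}
\end{align}

{\em Linearization.} A complete field satisfying \er{eq:Euler} along a submanifold is called Euler-like. For such a field, there is an embedding of the whole normal bundle onto an open neighbourhood of the submanifold, equal to the identity on the zero section, that maps the generator of fibre dilations to the given field \cite[Section 2]{BLM:19}. Apply this to each component of $N$. Each image is open and invariant under the flow of $E$, so it consists exactly of the points whose backward limits lie in that component. The images therefore partition $\R^n$ into open sets. It follows that $N$ is connected, and that its normal bundle is diffeomorphic to $\R^n$.

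As a deformation retract of $\R^n$, $N$ is contractible, so the bundle is trivial. This gives coordinates $(y,z)\in\R^r\times N$ in which $E=\sum_iy_i\,\partial/\partial y_i$. A smooth solution of $E\phi=j\phi$ is a homogeneous polynomial of degree $j$ in $y$. In particular, $e$ is a positive definite quadratic form on each fibre, and an orthonormal trivialization gives $e=\half|y|^2$.

Finally, let $\psi\in\cV$. By \er{eq:range}, $\eta\doteq E\psi$ lies in $\cW$. It vanishes on $N$, so $\eta_0=0$. Then $\psi-\half\eta_2-\eta_1$ is annihilated by $E$, and is independent of $y$. A complement $\cU$ of $\cW$ can therefore be chosen among the functions independent of $y$.
\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:quadratic}}
\label{app:quadratic}

For $s\ne0$, the map $(\delta_s\phi)(y,z)\doteq\phi(sy,z)$ is an automorphism of $\cC$. Averaging an interior point of $\cC$ with its image under $\delta_{-1}$ gives an interior point $\rho=\rho_2+\rho_0$, with $\rho_0\in\cZ$. Note that $\nabla\rho_2=O(|y|)$ for each fixed $z$.

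Let $a\in\cA$, and let $\beta\in\cB$ be the restriction of $a[\cdot,\cdot]$ to $\cW$. The function $\beta(\rho,\rho)=a[\rho_2,\rho_2]$ is $O(|y|^2)$, so it lies in $\cW_2$. The map
\begin{align}
	\beta_s(\phi,\eta) & \doteq s^{-2}\,\delta_s^{-1}\beta(\delta_s\phi,\delta_s\eta)
	\nn
\end{align}
is also in $\cB$, and $\beta_s(\rho,\rho)=s^2\delta_s^{-1}\beta(\rho,\rho)=\beta(\rho,\rho)$. By Lemma \ref{lem:cone}, part 2), $\beta_s=\beta$. For $\phi\in\cW_i$ and $\eta\in\cW_j$, this reads $\delta_s\beta(\phi,\eta)=s^{i+j-2}\beta(\phi,\eta)$, which is \er{eq:grading}.

Fix $\psi\in\cV$, and let $\opT$ be the restriction of $D^3F(\psi)$ to $\cW$. For $\phi\in\cW$, $\opT[\phi,\cdot,\cdot]$ is the derivative at $s=0$ of $a_{\psi+s\phi}[\cdot,\cdot]$. It therefore belongs to $\cB$, and vanishes when an argument is in $\cZ$. By symmetry of $\opT$,
\begin{align}
	\opT[\rho,\rho,\rho] & = H_{ppp}(\cdot,\nabla\psi)[\nabla\rho_2,\nabla\rho_2,\nabla\rho_2]=O(|y|^3).
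	\nn
\end{align}
This element of $\cV$ must be zero. Lemma \ref{lem:cone}, part 2), gives $\opT[\rho,\cdot,\cdot]=0$. Hence $\opT[\phi,\rho,\rho]=0$ for every $\phi\in\cW$, and a second application gives $\opT=0$. As $\psi$ is arbitrary,
\begin{align}
	F(\psi+s\phi) & = F(\psi)+sX_\psi\phi+\half s^2a_\psi[\phi,\phi]
	\label{eq:Taylor}
\end{align}
for all $\psi\in\cV$, $\phi\in\cW$, and $s\in\R$.

Given $\psi,\hat\psi\in\cV$ and $\lambda\in(0,1)$, choose $\tilde\psi$ with $\psi=\lambda\hat\psi+(1-\lambda)\tilde\psi$. Convexity of $H$ gives, pointwise,
\begin{align}
	F(\psi+s\phi) & \le \lambda F(\hat\psi+s\phi/\lambda)+(1-\lambda)F(\tilde\psi).
	\nn
\end{align}
Divide by $s^2$, and let $s\to\infty$ and then $\lambda\to1$, to obtain $a_\psi[\phi,\phi]\le a_{\hat\psi}[\phi,\phi]$. Hence $a_\psi[\phi,\phi]$ is independent of $\psi$. By \er{eq:Taylor}, $\psi\mapsto F(\psi)+sX_\psi\phi$ is then pointwise convex for every real $s$. So $\psi\mapsto X_\psi\phi$ is affine, and equals $X_0\phi+a_0[\psi,\phi]$ by \er{eq:DF}. This proves \er{eq:quadratic}.
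\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:class}}
\label{app:class}

{\em Use of controllability.} Let $\cY\subset\cV$ be a subspace such that $X_0\cY\subset\cY$, and $X_\psi\phi=X_0\phi$ for all $\phi\in\cY$, $\psi\in\cV$. It is claimed that $\cY$ consists of constants. For $\phi\in\cY$, $F(s\phi)=F(0)+sX_0\phi$, so
\begin{align}
	L(x,v) & \ge s\,\bigl(\nabla\phi(x)'v-(X_0\phi)(x)\bigr)-H(x,0)
	\nn
\end{align}
for all $s\in\R$. Along any path with $\int L<\infty$, it follows that $\frac{d}{ds}\phi(x_s)=(X_0\phi)(x_s)$ almost everywhere. This is a closed linear ODE for the values of a basis of $\cY$, so $\phi(x_t)$ is determined by $t$ and $x_0$. By Assumption \ref{ass:control}, $x_t$ is arbitrary, which proves the claim. In particular, $\cW_0=\cZ=\R$.

{\em Restriction to a fibre.} Write $\phi\in\cW_1$ as $b_\phi(z)'y$. For $\phi,\eta\in\cW_1$, $\bar a[\phi,\eta]$ is constant by \er{eq:grading}. Evaluating at $y=0$, where $S_{\bar a}=I$, shows that
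\begin{align}
	& b_\phi(z)'b_\eta(z) \text{ is independent of } z.
	\label{eq:frame}
\end{align}
By \er{eq:spectrum} and \er{eq:frame}, an element of $\cW$ that vanishes on one fibre $\R^r\times\{z\}$ vanishes identically. Hence
\begin{align}
	\dim\cW & \le (r+1)(r+2)/2.
	\label{eq:dimW}
\end{align}

{\em The Hopf variables.} Let the components of $\zeta:N\to\R^d$ form a basis of $\cU$, and identify $\theta\in\R^d$ with $\theta'\zeta$. By \er{eq:DF} and \er{eq:theta},
\begin{align}
	X_\psi\zeta & = K'\zeta+v_\psi, \qquad v_\psi\in\cW^d.
	\label{eq:v}
\end{align}
The vector $\bar v\doteq v_0(0,z)$ is independent of $z$, as $\cW_0=\R$. Let $\cD_0$ be the span of all vectors $v_\psi(y,z)-\bar v$. The same span is obtained with any one $z$ held fixed, because a function $\theta'(v_\psi-\bar v)\in\cW$ that vanishes on a fibre is zero. Let $\cD$ be the smallest $K'$-invariant subspace containing $\cD_0$. For $\theta\perp\cD$,
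\begin{align}
	X_\psi(\theta'\zeta) & = (K\theta)'\zeta+\theta'\bar v, \qquad K\theta\perp\cD.
	\nn
\end{align}
The claim applies to $\cY=\{\theta'\zeta\mid\theta\perp\cD\}\oplus\R$. As $\cU$ contains no nonzero constant, $\cD=\R^d$.

Let $Y_{\psi,y}$ be the vector field on $N$ given by the $N$-component of $X_\psi(y,\cdot)$. By \er{eq:v},
\begin{align}
	Y_{0,0}\,\zeta & = K'\zeta+\bar v, \qquad (Y_{\psi,y}-Y_{0,0})\,\zeta=v_\psi(y,\cdot)-\bar v.
	\nn
\end{align}
Near any point of $N$, finitely many of the latter functions form a pointwise basis of $\cD_0$. So, for each $w\in\cD_0$, there is a smooth local field $Y$ with $Y\zeta\equiv w$. Moreover, $Y\zeta\equiv w$ implies $[Y,Y_{0,0}]\,\zeta\equiv K'w$. Iterating, the range of $D\zeta$ contains $\cD=\R^d$ at every point. Thus $\zeta$ is a submersion, and $d\le n-r$. With \er{eq:dimW},
\begin{align}
	\dim\cV & \le \half(r+1)(r+2)+n-r\le\half(n+1)(n+2),
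	\nn
\end{align}
which is 1). Equality forces $r=n$, and forces $\cV$ to contain all polynomials in $y$ of degree at most two. In that case $\cV$ separates points and $d=0$.

{\em Global coordinates.} Suppose that $\cV$ separates points. Only elements of $\cW_1$ can distinguish $(y,z)$ from $(-y,z)$, so the vectors $b_\phi(z)$ span $\R^r$ for every $z$. By \er{eq:frame}, a smooth $z$-dependent orthogonal change of $y$ makes $\cW_1$ the span of $y_1,\dots,y_r$. For $\phi\in\cW_2$, the function $\bar a[\phi,y_i]$ lies in $\cW_1$ and equals $(P_\phi(z)y)_i+O(|y|^2)$. Hence $P_\phi$ is constant, and all elements of $\cW$ are polynomials in $y$ alone. It follows that $\zeta$ is injective. Being a submersion, it is a diffeomorphism onto an open set $\Omega\subset\R^d$.

In the coordinates $(y,\zeta)$, each $X_\psi$ is polynomial, by \er{eq:v} and $X_\psi y_i\in\cW$. It thus extends to $\R^r\times\R^d$. Since it is complete on $\R^r\times\Omega$, an integral curve of the extension that starts outside this set never enters it. Let $\Omega^c\doteq\R^d\setminus\Omega$. For fixed $\psi$ and $y$, the vectors $\pm(K'\zeta+v_\psi(y))$ are consequently tangent to the closed set $\Omega^c$ at each of its points $\zeta$. By Nagumo's theorem \cite{A:91}, $\Omega^c$ is invariant under the flows of these affine fields. Their differences and Lie brackets include constant fields spanning $\cD=\R^d$. By the Rashevsky-Chow theorem \cite{AS:04}, their flows act transitively on $\R^d$. As $\Omega\ne\emptyset$, it follows that $\Omega^c=\emptyset$, and $\Phi\doteq(y,\zeta)$ is a diffeomorphism onto $\R^r\times\R^d$.

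{\em The Hamiltonian.} By \er{eq:F} and \er{eq:quadratic},
\begin{align}
	& H(\cdot,D\Phi'(p,\theta))=F(\theta'\zeta+p'y)
	\nn\\
	& \qquad = F(\theta'\zeta)+\opL_\theta(p'y)+\half a_0[p'y,p'y].
	\nn
\end{align}
The first term is $\zeta'(K\theta+k)$ plus a polynomial in $y$ of degree at most two, with coefficients smooth in $\theta$. The second lies in $\cW_1\oplus\R$, and is linear in $p$ and affine in $\theta$. The third is a nonnegative quadratic form in $p$ with constant coefficients, by \er{eq:grading}. This is \er{eq:model}, with $\zeta$ in the role of $z$, and proves 2). If $\cV$ is spanned by nonnegative functions, then $\cU=\{0\}$ and $d=0$. Together with the equality case above, this proves 3).
\hfill$\blacksquare$


\end{document}
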